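# Larger Bridges Can Mix More Slowly: Prescribing the Mixing Time of Block Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bridging through partial assignments lets a sampler redraw $k$ of its $n$ binary variables at once. Neither the spectral gap nor the bottleneck ratio can decrease as $k$ grows. We show that the worst-start total variation mixing time can nevertheless follow any prescribed curve with values between $n^9$ and $e^{cn}$. A single distribution realizes the curve within a factor $1+O(1/n)$ at every $k\le 0.99n$. We also treat the hierarchically bridging chain of Lin and Fisher, with exact weights and a drift toward complete assignments. It can need exponential time from almost every valid start, on a distribution that Gibbs sampling handles in $O(n\log n)$ steps. These examples use nonlocal constraints and very uneven probabilities, and such unevenness is necessary for an exponential slowdown. For uniform distributions on constrained spaces, the largest slowdown caused by this hierarchy is a factor $\Theta(n)$.

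## 1 Introduction

Sampling under hard constraints is a basic step in structure learning, labeling and verification. Constraints often tie variables together so tightly that changing one at a time achieves little, and the usual remedy is to change several together. Here, we ask how much this remedy can cost.

We compare three samplers. (1) *Gibbs sampling* redraws one random variable. (2) *Single-layer bridging* erases $k$ random variables and fills them in from their conditional distribution. This is block Gibbs sampling. (3) *Hierarchical bridging* (Lin and Fisher, 2012) walks over partial assignments, erasing or filling one variable per step.

Lin and Fisher analyze bridging through the bottleneck ratio and the spectral gap. Passing from the gap to the mixing time loses a factor $\log(1/\mu_{\min})$, where $\mu_{\min}$ is the smallest probability of a valid state. One might hope to remove this factor when comparing samplers, and so prove that bridges never do much harm.

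We show that this is impossible. Over a wide range, the mixing times at different block sizes can be chosen independently of each other (Theorem 2). For example, up to block size $0.99n$, all odd sizes can take polynomial time while all even sizes take exponential time. With exact weights and the parameters of Lin and Fisher's labeling experiment, the hierarchy can raise a mixing time of $O(n\log n)$ to $e^{\Omega(n)}$ (Theorem 3). Such exponential slowdowns require a very small $\mu_{\min}$ (Theorem 1). For uniform distributions, we find the worst slowdown of the hierarchy up to a constant factor (Theorem 4).

Previous work gives results in both directions. Liu et al. (1994) showed that grouping variables improves an operator norm, while Roberts and Sahu (1997) found that it can worsen the convergence rate of a deterministic scan. Peres and Winkler (2013) proved that extra updates cannot delay a monotone system started from an extreme state, and Holroyd (2011) gave counterexamples without monotonicity.

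The closest results are those of Ding and Peres (2013) and Hermon and Peres (2018). The latter showed that perturbing edge weights, or merging states, can slow a walk on a bounded-degree graph with $V$ vertices by the optimal factor $\Theta(\log V)$. We borrow their idea of a fast route that the modified chain misses. Those constructions choose the modification along with the graph. Here the samplers are fixed in advance, and one distribution controls linearly many of them.

Several of our devices come from coding theory and evolutionary algorithms. Long, well-separated paths in the cube are circuit codes (Singleton, 1966), and Horn et al. (1994) used long paths to delay local search. Rajabi and Witt (2020) used a race between one-bit and two-bit improvements to distinguish mutation rates. Doerr et al. (2013) and Lengler and Steger (2018) showed that a larger mutation rate can raise an optimization time from $O(n\log n)$ to exponential. Our clock adapts their idea of a long succession of stages. Those results concern random proposals that are accepted or rejected, whereas a block update examines every assignment of the block.

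## 2 Theory

Let $\mu$ be a distribution with support $X\subseteq\{0,1\}^n$, where $|X|\ge2$. Fix $\delta\in(0,1/3)$ and put $K=\lfloor(1-\delta)n\rfloor$. The positive constants $c,C$, and all implied constants, depend only on $\delta$, and $n$ is sufficiently large. Mixing time means the time to reach total variation distance $1/4$ from the worst start. Section 2.1 defines the chains and section 2.2 states the main results. All proofs are in the appendix.

### 2.1 Bridged Chains

A *block update* on $H\subseteq[n]$ redraws the coordinates in $H$ from $\mu$, conditioned on the others. Its transition matrix $\mathbf E_H$ is an orthogonal projection in $L^2(\mu)$. Let $\mathbf P_k$ be the average of $\mathbf E_H$ over $|H|=k$, and let $t_k$ be its mixing time. Thus $\mathbf P_1$ is Gibbs sampling. In the notation of Lin and Fisher, $\mathbf P_k$ is the collapsed chain $\mathbf Q_{BF}$ whose bridges are the partial assignments with $k$ holes.

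**Lemma 1.** *Each $\mathbf P_k$ is positive semidefinite. Its spectral gap and bottleneck ratio are nondecreasing in $k$.*

The *hierarchy* moves on partial assignments that extend to $X$. The *level* of a state is its number of holes. At level $k$, the chain erases a uniformly chosen assigned coordinate with probability $b_k$. With probability $f_k$, it fills a uniformly chosen hole from the exact conditional marginal. Otherwise it stays put, except at level $0$, where it takes a Gibbs step. Here $f_0=b_n=0$.

We call the hierarchy *admissible* if
$$\delta\le b_0\le1-\delta,\qquad b_1\ge\delta,\qquad f_k-b_k\ge\delta\quad(1\le k\le n),$$
and denote its mixing time by $t_+$. The setting $b_0=0.5$, $b_k=0.4$, $f_k=0.6$ of Lin and Fisher is admissible with $\delta=0.2$. The drift keeps a constant fraction of the equilibrium mass on $X$. Chains that regularly reach the empty assignment behave differently; see Jeon et al. (2026) for rapidly mixing walks on partial assignments.

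The set of holes $S_t$ is a Markov chain whose law does not depend on $\mu$. Put $H_t=S_t$, except at a Gibbs step, where $H_t$ consists of the chosen coordinate. A *round* consists of the steps between successive visits to level $0$. We write $U$ for the union of the blocks $H_t$ in a round.

**Lemma 2.** *Let $\xi_0$ be a completion of the initial state, drawn from $\mu$ conditionally on that state. Obtain $\xi_t$ from $\xi_{t-1}$ by a block update on $H_t$.*

*(S1) The restriction of $\xi_t$ to $[n]\setminus S_t$ evolves as the hierarchy. Its distance from equilibrium is at least $\|\mathrm{Law}(\xi_t)-\mu\|_{TV}$.*

*(S2) In an admissible hierarchy, the block sequences of successive rounds are i.i.d., and their law is invariant under permutations of $[n]$. The length $\tau$ of a round satisfies $|U|\le\tau$ and $\Pr(\tau>t)\le Ce^{-ct}$. In particular, $\Pr(D\subseteq U)=O(n^{-|D|})$ for every fixed $D$ with $|D|\le3$.*

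### 2.2 Mixing Time Analysis

We begin with the guarantee that spectral analysis provides.

**Theorem 1.** *Suppose Gibbs sampling is ergodic. For every $k$ and every admissible hierarchy,*
$$t_k\le Ct_1\log(2/\mu_{\min}),\qquad t_+\le C\big(n+t_1\log(2/\mu_{\min})\big).$$

Our main result shows how much freedom the logarithm leaves.

**Theorem 2.** *There is $c>0$ such that, for every function $T:\{1,\dots,K\}\to[n^9,e^{cn}]$, some distribution $\mu$ on $\{0,1\}^n$ satisfies*
$$t_k=\big(1+O(1/n)\big)\,T(k)\qquad\text{for all }1\le k\le K.$$
*Moreover, $\log(1/\mu_{\min})=O(n^2\max_kT(k))$.*

Take $T(1)=n^9$. By Lemma 1, every $\mathbf P_k$ then has a spectral gap and bottleneck ratio of at least $n^{-O(1)}$, yet the other mixing times remain free. Hence the linear dependence on $\log(1/\mu_{\min})$ in the bound on $t_k$ is optimal up to polynomial factors in $n$. We also obtain the following.

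**Corollary 1.** *For every $A\subseteq\{1,\dots,K\}$, there is a distribution with $t_k=O(n^9)$ for $k\in A$ and $t_k=e^{\Omega(n)}$ for every other $k\le K$.*

The next theorem covers the hierarchy. It also makes Gibbs sampling much faster and removes the need for a special starting point.

**Theorem 3.** *There is a distribution $\mu$ on $\{0,1\}^n$ with the following properties.*

*(S1) Gibbs sampling has $t_1=O(n\log n)$.*

*(S2) From all but an $o(1)$ fraction of the states of $X$, every admissible hierarchy, and every $\mathbf P_k$ with $2\le k\le K$, is at distance $1-o(1)$ from equilibrium after $\lfloor e^{cn}\rfloor$ steps.*

## 3 Constructions

### 3.1 Scores and Codes

Both constructions specify $X$ and an integer score $F$, and set
$$\mu(x)\propto e^{3nF(x)}\qquad(x\in X).$$
A *greedy* update chooses uniformly among the valid states of highest score that agree with the current state outside the block. A block update can be coupled to equal a greedy update except with probability $2^ne^{-3n}\le e^{-2n}$. We may therefore analyze greedy updates for up to $e^n$ steps, at a cost of $o(1)$. Likewise, $\mu$ is within $e^{-2n}$ of the uniform distribution on the maximizers of $F$.

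For a register of $m$ bits, put $d=\lfloor m/4\rfloor$. A Hamming ball of radius $d$ holds at most an $e^{-m/8}$ fraction of the cube. So if $M+1\le e^{m/8}$, we can successively choose codewords $w_0,\dots,w_M\in\{0,1\}^m$ at pairwise distance at least $d$.

**Lemma 3.** *If $d\ge2$ and $M\ge6$, there is a path $\Gamma(0),\dots,\Gamma(M)$ of single flips in $\{0,1\}^{3m}$ with $\mathrm{dist}(\Gamma(i),\Gamma(j))\ge\min\{|i-j|,d\}$.*

### 3.2 Races that Measure the Block Size

A greedy walker on this path advances until it needs a coordinate outside the block. To describe its speed, fix an ordering of $[n]$. Let $\ell$ be the length of the longest initial segment contained in a random $k$-set, and put
$$v(k)=\mathbb E\ell,\qquad \rho(k)=\frac{\mathbb E\,[2\lfloor\ell/2\rfloor]}{\mathbb E\ell}.$$
Thus $\rho(k)\in[0,1]$ is the relative speed of a walker confined to even positions.

**Lemma 4.** *We have $v(k)\ge1/n$, $\rho(1)=0$, and $\rho(k+1)-\rho(k)\ge\delta^2/n$ for $1\le k<K$.*

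For Theorem 2, take $m=\lfloor n/14\rfloor$ and $M=\lceil4n\max_k T(k)\rceil$. Divide the coordinates into four *tracks* of $3m$ bits, a *label* of $m$ bits, and a register $z$ holding the rest. Put
$$\varepsilon=\frac{\delta^2}{2n},\qquad \theta_k^-=\max\{\rho(k)-\varepsilon,0\},\qquad\theta_k^+=\rho(k)+\varepsilon .$$

A configuration of *tunnel $k$*, for $1\le k\le K$, has label $w_k$ and tracks $\Gamma(a),\Gamma(b),\Gamma(a'),\Gamma(b')$. We require that $b$ and $a'$ be even, and that the two *leads*
$$G=\theta_k^-a-b,\qquad G'=a'-\theta_k^+b'$$
be nonnegative. We call $a,a'$ the runners and $b,b'$ the chasers. The configuration is *closed* if
$$\max\{G,G'\}<n^6,\qquad a<v(k)T(k),\qquad\max\{a,b,a',b'\}<M-n,$$
and *open* otherwise. The valid states and their scores are as follows.

| State | Score |
|---|---|
| a closed configuration, with $z=\mathbf 0$ | $a+b+a'+b'$ |
| an open configuration, with any $z$ | $4M+1+\lvert z\rvert$ |
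| $z=\mathbf 1$, with all other bits arbitrary | $4M+1+\lvert z\rvert$ |

**Discussion.** In tunnel $k$, blocks smaller than $k$ let the first runner pull away, and larger blocks let the second pull away. Either event soon opens the tunnel. Only at block size $k$ do both chasers keep up, so that the sampler must travel the full length.

### 3.3 A Clock that Changes the Key

For Theorem 3, take
$$m=\lfloor n/5\rfloor,\quad M=\lfloor e^{\eta n}\rfloor,\quad J=\lfloor M/(m+1)\rfloor-1,\quad r=\lfloor\delta^2d/8\rfloor,$$
where $\eta>0$ is a small constant. A state is a pair $(x,y)$. The *clock* $x=(x^0,x^1,x^2)$ has three $m$-bit registers, indexed modulo $3$. We view $y$ as a subset of the remaining coordinates.

The *key* $\kappa_j$ is the set whose indicator is $w_j$, followed by the complement of $w_j$, padded with zeros. Hence $|\kappa_j|=m$, and $|\kappa_j\setminus\kappa_{j'}|\ge d$ for $j\ne j'$.

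The clock *shows* $s\in\{2,\dots,J\}$ if $x^{s-1}$ and $x^s$ are within distance $r$ of $w_{s-1}$ and $w_s$, respectively. The largest $s$ shown is its *stage*. At stage $s$ we call these two registers the *anchors*, and define the *reading*
$$N(x)=(m+1)s+m-\mathrm{dist}(x^{s+1},w_{s+1})\le M .$$

Put $x^*=(w_0,w_0,w_0)$, which has no stage. There are two kinds of valid states.

1. A state is *running* if $x$ has a stage and even Hamming weight, and $y$ is not a key. Its score is $(2n+1)N(x)+|y|$ if $y\subseteq\kappa_{N(x)}$, and $(2n+1)N(x)-|y|$ otherwise.
2. A state is *released* if $y$ is a key or $x=x^*$. Its score is $(2n+1)(M+1)-\mathrm{dist}(x,x^*)$.

Released states outscore running states. Among running states, a larger reading gives a larger score.

**Discussion.** The parity constraint stops the clock under Gibbs sampling, which then assembles the current key. Bridges let the clock move, and the key changes before the sampler can complete it.

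## 4 Application to Uniform Sampling

If $\mu$ is uniform on $X$, Theorem 1 gives $t_+=O(nt_1)$. This cannot be improved.

**Theorem 4.** *There is a set $X\subseteq\{0,1\}^n$ whose uniform distribution has $t_1=O(n^2)$, and has $t_+=\Omega(n^3)$ for every admissible hierarchy.*

A *stack* of width $w$ is a sequence of cells of $w$ bits each. It is *proper*, with *size* $i$, if its first $i$ cells each contain exactly one $1$ and its other cells are zero. Let $q$ be a large constant, $N=\lfloor n/(10q)\rfloor$ and $L=\lceil\log_2n\rceil$. We use four stacks.

| Stack | Cells | Width | Size |
|---|---|---|---|
| leader | $N$ | $2$ | $i$ |
| follower | $N-1$ | $q$ | $j$ |
| delay | $L$ | $2$ | $h$ |
| gate | $3$ | $1$ | $g$ |

The remaining bits, at least $n/2$ of them, form the *pool*. Every state with gate $111$ is valid, and these states form the *bulk*. Any other state is valid exactly when all stacks are proper, the pool has the same parity as $j$, and
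$$j\le i,\qquad h>0\Rightarrow i=j,\qquad g>0\Rightarrow i=N .$$

Under Gibbs sampling the follower is frozen, so the leader leaves it behind. With bridges the follower keeps catching up, and each meeting gives the delay stack another chance to halt both.

## 5 Conclusion

Larger bridges never reduce the spectral gap or the bottleneck ratio. Nevertheless, the mixing times at block sizes up to $(1-\delta)n$ can be prescribed freely between $n^9$ and $e^{cn}$. An admissible hierarchy can be exponentially slower than Gibbs sampling, and its worst slowdown on uniform distributions is $\Theta(n)$. These losses occur with exact bridge weights, so they are not caused by estimation error. Our examples use nonlocal constraints, and we make no claim about pairwise models or about chains that learn their weights as they run.

## Appendix

A *sweep* is a sequence of updates whose blocks cover $[n]$. Any $\lceil2n\log n\rceil$ consecutive steps of $\mathbf P_k$ form a sweep with probability at least $1-1/n$.

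### A.1 Proofs of Lemmas 1 and 2

If $H\subseteq H'$, then $\mathbf E_H\succeq\mathbf E_{H'}\succeq0$. Averaging over nested pairs gives $\mathbf P_k\succeq\mathbf P_{k+1}\succeq0$. This orders the spectral gaps. It also orders the flows $\langle 1_A,(\mathbf I-\mathbf P_k)1_A\rangle_\mu$ out of every set $A$, which proves Lemma 1.

For Lemma 2, let $Y_t$ be the restriction of $\xi_t$ to $[n]\setminus S_t$. Each step redraws all current holes, so given $Y_0,\dots,Y_t$, the law of $\xi_t$ is $\mu(\cdot\mid Y_t)$. Filling a hole therefore reveals a value with the correct conditional marginal, and $Y_t$ is the hierarchy.

The product of the stationary law of $S_t$ with $\mu$ is stationary for $(S_t,\xi_t)$. Hence the kernel $y\mapsto\mu(\cdot\mid y)$ maps the equilibrium of the hierarchy to $\mu$. Since kernels contract total variation, (S1) follows.

The level $k_t$ changes by at most one per step, and has drift at most $-\delta$ while positive. For a small constant $\lambda>0$, this gives
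$$\mathbb E[e^{\lambda k_{t+1}}\mid k_t]\le(1-c)e^{\lambda k_t}\qquad(k_t\ge1),\tag{1}$$
which implies the tail bound for $\tau$. Independence and symmetry of the rounds follow from the definition. Each step introduces at most one new coordinate, so $|U|\le\tau$. By symmetry, $\Pr(D\subseteq U)\le\mathbb E(\tau/n)^{|D|}$. ∎

### A.2 Proof of Theorem 1

A reversible ergodic chain with stationary law $\mu$ and absolute spectral gap $\gamma$ satisfies
$$(1/\gamma-1)\log2\le t_{mix}\le\lceil\gamma^{-1}\log(4/\mu_{\min})\rceil$$
(Levin et al., 2008, Theorems 12.3 and 12.4). Let $\gamma$ be the gap of $\mathbf P_1$, so that $1/\gamma\le Ct_1$. The bound on $t_k$ follows from Lemma 1.

For the hierarchy, condition on the hole process. This fixes the number $R_t$ of Gibbs steps up to time $t$, but leaves their coordinates independent and uniform. Every block update contracts $L^2(\mu)$. For a mean-zero function $u$ and a uniform coordinate $i$,
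$$\mathbb E\|\mathbf E_{\{i\}}u\|^2=\langle u,\mathbf P_1u\rangle\le(1-\gamma)\|u\|^2 .$$
Apply this to the density of $\xi_t$ minus one. The conditional law of $\xi_t$ is then within $(1-\gamma)^{R_t/2}\mu_{\min}^{-1/2}$ of $\mu$.

The chain reaches level $0$ in expected time at most $n/\delta$. Subsequent rounds have bounded mean length, and each is a Gibbs step with probability at least $\delta$. Thus $R_t\ge ct$ with probability at least $0.95$ when $t\ge Cn$.

By (1), two independent hole processes both have bounded level after $O(n)$ steps, with probability at least $1/2$. With constant probability, both then descend to level $0$ and wait there until they meet. Repeating this a constant number of times shows that $S_t$ is within $0.05$ of stationarity for $t\ge Cn$.

Consequently, at time $C(n+\gamma^{-1}\log(2/\mu_{\min}))$, the pair $(S_t,\xi_t)$ is within $0.2$ of its stationary law. So is $Y_t$. ∎

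### A.3 Proofs of Lemmas 3 and 4

For Lemma 3, start at $(w_1,w_2,w_3)$. In segment $j=4,\dots,M$, rewrite the register holding $w_{j-3}$ into $w_j$, flipping the differing bits one at a time. Keep the first $M$ steps of this path.

Consider points in segments $j\le j'$. If $j'-j\le2$, no coordinate is flipped twice between them, so their Hamming distance equals their distance along the path. Otherwise, some register is idle in both segments. It holds $w_{j-2}$ or $w_{j-1}$ in the first, and $w_{j'-2}$ or $w_{j'-1}$ in the second. These codewords differ, so the distance is at least $d$.

For Lemma 4, note that $v(k)\ge\Pr(\ell\ge1)=k/n$ and that $\rho(1)=0$. Since $\Pr(\ell\ge j)=\binom{n-j}{n-k}/\binom nk$,
$$\rho(k)=2\sum_{j\ge2\text{ even}}\binom{n-j}{n-k}\Big/\binom n{n-k+1}=2\phi(n-k+1),$$
where $\phi(s)$ is the probability that a random $s$-subset of $[n]$ has an even minimum.

Take $s=n-k$. In a random $(s+1)$-subset, the two smallest elements are $i$ and $i+j$ with probability
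$$p(i,j)=\binom{n-i-j}{s-1}\Big/\binom n{s+1},$$
which is nonincreasing in $i$. Deleting a uniform element gives a random $s$-subset. The parity of the minimum changes exactly when the minimum is deleted and $j$ is odd. Therefore
$$\phi(s)-\phi(s+1)=\frac1{s+1}\sum_{i,j\text{ odd}}\big(p(i,j)-p(i+1,j)\big)\ge\frac{p(1,1)-p(2,1)}{s+1}=\frac{s(s-1)}{n(n-1)(n-2)} .$$
As $s\ge\delta n$, twice this quantity is at least $\delta^2/n$. ∎

### A.4 Proof of Theorem 2

We run greedy updates with block size $h\le K$, for at most $2\max T$ steps.

**One step in a tunnel.** Consider a closed state of tunnel $k$. Call the block *exceptional* if it allows $z$ to become $\mathbf1$, the label to become another codeword, or a track to move by at least $d$ positions. Each of these $O(M)$ possibilities requires at least $d$ specified coordinates. A block is therefore exceptional with probability $O(M(1-\delta)^d)$. If the constant $c$ in the theorem is small enough, then the code exists, and with probability $1-o(1)$ no exceptional block occurs.

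For each track, order $[n]$ so that the next $d$ coordinates flipped by the path come first, in path order. These coordinates are distinct by Lemma 3. Let $\ell_a,\ell_b,\ell_{a'},\ell_{b'}$ be the resulting lengths of initial segments inside the block. Given the past, each has the law of $\ell$ for block size $h$.

Suppose the block is not exceptional. If an open state is reachable, the update leaves the closed states for good. Otherwise it maximizes $a+b+a'+b'$. The tracks use disjoint coordinates, and advancing a runner never tightens a constraint. So $a$ advances by $\ell_a$ and $a'$ advances by $2\lfloor\ell_{a'}/2\rfloor$. Each chaser advances as far as the block and its constraint allow.

Put
$$Z=\theta_k^-\ell_a-2\lfloor\ell_b/2\rfloor,\qquad Z'=2\lfloor\ell_{a'}/2\rfloor-\theta_k^+\ell_{b'} .$$
If the constraint stops a chaser, the new lead is below $2$. Hence
$$G+Z\le G_{\rm new}\le\max\{G+Z,2\},\tag{2}$$
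and likewise for $G'$ and $Z'$. Both increments lie in $[-2n,2n]$. Given the past, their means are
$$\mathbb EZ=v(h)\big(\theta_k^--\rho(h)\big),\qquad\mathbb EZ'=v(h)\big(\rho(h)-\theta_k^+\big).\tag{3}$$
After an exit or an exceptional block, extend these sequences by independent variables with the same marginal laws for the four lengths. Write $\sigma=\varepsilon/n=\Theta(n^{-2})$.

**Upper bound.** Suppose $h\ne k$. By Lemma 4, one of the means in (3) is at least $\sigma$. By Azuma's inequality, the corresponding increments sum to at least $n^6$ over $\lceil2n^6/\sigma\rceil=O(n^8)$ steps, except with probability $e^{-\Omega(n^2)}$. By (2), the chain has then left the closed states.

Suppose $h=k$. Over $(1\pm1/n)T(k)$ steps, rounded to an integer, the sum of the $\ell_a$ is within $v(k)T(k)/(2n)$ of its mean, except with probability
$$2\exp\big(-\Omega(T(k)/n^6)\big)=o(1).\tag{4}$$
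Since closed states have $a<v(k)T(k)$, the chain leaves them within $\lceil(1+1/n)T(k)\rceil$ steps.

Outside the closed states, an update sets every bit of $z$ in the block to $1$. One sweep reaches the subcube $\{z=\mathbf1\}$, which is the set of maximizers of $F$. A second sweep makes the state uniform on it. Since $T(h)\ge n^9$, the distance from $\mu$ after $\lceil(1+2/n)T(h)\rceil$ steps is $o(1)$ from every start.

**Lower bound.** Let $h=k$, and start in tunnel $k$ with all four positions zero. If $k\ge2$, both means in (3) are at most $-\sigma$. If $k=1$, this holds for $Z'$, while $G$ is identically zero.

For an increment with mean at most $-\sigma$, Hoeffding's lemma with $\lambda=\sigma/(2n^2)$ gives
$$\mathbb Ee^{\lambda Z}\le e^{-\lambda\sigma+2\lambda^2n^2}=1 .$$
Its sum over any fixed time interval therefore exceeds $n^6/2$ with probability at most $e^{-\Omega(n^2)}$. There are $e^{O(n)}$ intervals. By (2), with probability $1-o(1)$, both leads stay at most $2+n^6/2$ as long as the state is closed.

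Up to time $(1-1/n)T(k)$, estimate (4) gives $a\le v(k)T(k)-n$ with probability $1-o(1)$. All positions are also at most $nT(k)\le M/4$. A nonexceptional block moves each position by less than $n$, and each lead by at most $3n$, so it cannot reach an open state. The chain thus remains closed with probability $1-o(1)$, whereas the closed states have $\mu$-mass $o(1)$.

Finally, the scores span a range of $O(M)$, so $\log(1/\mu_{\min})=O(nM)=O(n^2\max T)$. ∎

### A.5 Proof of Theorem 3

**Gibbs sampling.** In a running state, every single flip of $x$ is invalid. While $y\not\subseteq\kappa_{N(x)}$, a greedy update at a coordinate of $y$ either releases the state or sets that coordinate to zero. So within one sweep, the state is released or $y\subseteq\kappa_{N(x)}$.

From then on, updates add exactly the missing elements of this key, and a second sweep releases the state. A third sweep brings $x$ to $x^*$, and a fourth makes $y$ uniform. The maximizers of $F$ are the states with $x=x^*$, which proves (S1).

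**Starting states.** Let $V$ be the volume of a ball of radius $r$ in $\{0,1\}^m$, so that $2^r\le V=o(2^m)$. A clock showing $s$ cannot show $s'\ge s+2$, since one of its registers would be close to two codewords. Each stage therefore has $(1-o(1))V^22^{m-1}$ clocks of even weight.

There are thus $(1-o(1))JV^22^{n-2m-1}$ running states. This dominates the number of released states, which is at most $(M+1)2^{3m}+2^{n-3m}$.

Write $\Delta_j=|\kappa_j\setminus y|$. For uniform $y$, we have $\Pr(\Delta_j<d)\le e^{-m/8}$. So for small $\eta$, all but an $o(1)$ fraction of $X$ consists of running states with stage at most $J-\sqrt J$ and with $\Delta_j\ge d$ for every $j$. Fix such a start.

**Two properties of rounds.** For $\mathbf P_k$, regard each step as a round. For the hierarchy, follow the process $\xi_t$ of Lemma 2. A round *hits* a set $I$ if its first block of size at least two exists and contains two elements of $I$. Otherwise it *misses* $I$.

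There are constants $c_1,\lambda>0$, independent of $\eta$, such that all fixed sets $D,I$ of size at least $r$ satisfy
$$\Pr\big(|D\setminus U|<\delta|D|/2\big)\le e^{-c_1n},\tag{5}$$
$$\mathbb E\big[e^{\lambda|U|}\,1\{\text{the round misses }I\}\big]\le1.\tag{6}$$

For $\mathbf P_k$, (5) is Hoeffding's bound for sampling without replacement. For the hierarchy, the event in (5) requires $\tau>r/2$, and Lemma 2 applies.

To prove (6), put $p=((r-2)/n)^2=\Omega(1)$. For $\mathbf P_k$, draw the block two elements at a time. As long as at most one element of $I$ has appeared, the next pair lies in $I$ with probability at least $p$. A miss thus has probability at most $(1-p)^{\lfloor k/2\rfloor}\le e^{-pk/3}$. For the hierarchy, a hit has probability at least $\delta^2p$, while $\mathbb Ee^{\lambda|U|}\le1+O(\lambda)$. A small $\lambda$ gives (6) in both cases.

**One round.** Call a state *safe* if it is running, its stage $s$ is below $J$, and $\Delta_j\ge r$ for every $j$. At a safe state, consider the following sets:

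- the sets $\kappa_j\setminus y$;
- for each anchor and each codeword other than its own, the set of coordinates where they differ, which has size at least $d-r$.

Call the next round *typical* if $|D\setminus U|\ge\delta|D|/2$ for all these sets $D$. By (5), this fails with probability at most $3(M+1)e^{-c_1n}$.

Throughout a typical round, $y$ is not a key. Each anchor register also stays farther than $r$ from every other codeword, because $\delta(d-r)/2>r$. Hence $x\ne x^*$, all states in the round are running, and the stage rises by at most one. The reading never decreases, because the score never does.

Let $I$ be the set of coordinates where $x^{s+1}$ differs from $w_{s+1}$. Since the clock does not show $s+1$, we have $|I|>r$. A typical round that hits $I$ strictly increases the reading. Indeed, its initial singleton updates cannot change $x$, and flipping two bits of $I$ gives a running state with a larger reading.

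**Safety persists.** Take $\eta<c_1/2$, and consider $R=\lfloor e^{cn}\rfloor<\sqrt J$ rounds. By (6) and the maximal inequality for nonnegative supermartingales, a run of consecutive misses from safe states, beginning at a given round, has $\sum|U|>\delta d/4$ with probability at most $e^{-\lambda\delta d/4}$. So for small $c$, with probability $1-o(1)$, no such run occurs and every round begun at a safe state is typical. We show by induction that every round then ends at a safe state.

Suppose a greedy update takes $(x,y)$ to a running state $(x',y')$. Then
$$y'\subseteq y\quad\text{or}\quad y'\subseteq\kappa_{N(x')}.$$
Otherwise, deleting an element of $y'\setminus y$, which lies in the block, would give a valid state of higher score. Consequently, an update that ends at a reading other than $j$ leaves $\Delta_j$ at least as large as the minimum of $d$ and its previous value.

Since readings never decrease, the updates so far that end at reading $j$ are consecutive. They lie in a first round, some middle rounds and a last round, where the first and last may coincide.

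- Before the first round, $\Delta_j\ge d$. After it, typicality gives $\Delta_j\ge\delta d/2$.
- The middle rounds do not change the reading, so they are all misses. Together they reduce $\Delta_j$ by at most $\delta d/4$.
- After the last round, typicality gives $\Delta_j\ge\delta^2d/8\ge r$. Later updates preserve this bound.

The stage stays below $J$ because $R<\sqrt J$. This completes the induction.

Every round takes at least one step, so the state after $R$ steps is running with probability $1-o(1)$. The running states have $\mu$-mass $o(1)$. Together with Lemma 2, this proves (S2). ∎

### A.6 Proof of Theorem 4

There are at most $(3/4)^N2^n$ valid states outside the bulk, so the bulk has mass $1-o(1)$.

**Gibbs sampling reaches the bulk.** Outside the bulk, parity freezes $j$. The triple $(i,h,g)$ then performs a birth-and-death chain along the path
$$(j,L,0),\dots,(j,0,0),(j+1,0,0),\dots,(N,0,0),(N,0,1),(N,0,2),\text{ bulk}.$$
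When permitted, a stack of width $w$ grows with probability $w/(2n)$ and shrinks with probability $1/(2n)$. The weights $2^{h+i-j}$ are therefore reversible.

The expected time to cross an edge toward the bulk is the total weight behind the edge divided by the flow across it. This is $O(n2^{L-h})$ for the edge from $h$ to $h-1$. For an edge into $(i,0,g)$ with $i>j$, it is $O(n(1+2^{L-(i-j)}))$. The sum is $O(n2^L+nN)=O(n^2)$.

**Gibbs sampling mixes in the bulk.** To leave the bulk, the sampler must choose a gate bit while the leader is proper and full. Until then, it agrees with the walk that keeps the gate fixed and redraws the other bits uniformly.

Condition on the coordinates chosen by this walk. Once it has touched $s$ cells of the leader, the leader is full with probability at most $2^{-s}$. For $s\le N/2$, the expected wait for a new cell is at most $n/N$. The expected number of times the leader is full during $n^2$ steps is thus at most
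$$2n/N+n^22^{-N/2}=O(1).$$
So the sampler leaves the bulk during these steps with probability $O(1/n)$. A single sweep makes the comparison walk uniform on the bulk. Hence $t_1=O(n^2)$.

**The hierarchy.** Start from the all-zero state, and observe $\xi_t$ at the ends of rounds. Define
$$\Psi=2i-j+6\cdot2^{-h}\ \ge\ i .$$
Stop after a round that ends with $i=N$ or that visits the bulk, setting $\Psi=N$ in the latter case. We claim that each round before stopping increases $\Psi$ by $O(n^{-2})$ in expectation.

Such a round begins with $i<N$ and $g=0$. In a stack of size $s$, call the bits of cells $s-2,\dots,s+3$ *near*. There are $O(1)$ near bits. Changing a size by at least $u$, for $u\le3$, requires $U$ to contain $u$ near bits of that stack. Reaching the bulk requires all three gate bits, which are near.

By Lemma 2, $U$ contains at least three near bits with probability $O(n^{-3})$, and then $\Psi$ changes by $O(n)$. It contains exactly two with probability $O(n^{-2})$, and then $\Psi$ changes by $O(1)$. If it contains none, $\Psi$ is unchanged.

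It remains to treat rounds with exactly one near bit. Each near bit is that bit with the same probability $p$, where $p\le C_0/n$ and $C_0$ bounds $\mathbb E\tau$ independently of $q$. Only the size of the stack containing that bit can change. If the bit belongs to the leader or the delay stack, its permitted values do not depend on the other bits of $U$. So if its flip is permitted, it ends the round flipped with probability exactly $1/2$. There are three cases.

1. *$h>0$.* Neither $i$ nor $j$ can change alone. The delay shrinks with probability $p/2$ and, if $h<L$, grows with probability $p$. These contributions to the drift of $2^{-h}$ cancel. At $h=L$, the drift is $O(p2^{-L})=O(n^{-2})$.

2. *$h=0$ and $i=j$.* Growth of the leader and shrinkage of the follower contribute at most $2p+p$. Growth of the delay contributes $-3p$.

3. *$h=0$ and $i>j$.* The positive contributions again total at most $3p$. Consider a round that erases a bit of the next follower cell, erases a pool bit, and then fills both. It occurs with probability at least $\delta^4q/(2n)$, and it increases $j$ with probability $1/2$. Choosing $q\ge12C_0/\delta^4$ makes the total contribution nonpositive.

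This proves the claim. Initially $\Psi=6$, it is always nonnegative, and $\Psi\ge N$ on stopping. The probability of stopping within $R$ rounds is therefore at most $(6+CR/n^2)/N$. This is below $1/4$ for $R=\lfloor cn^3\rfloor$ with $c$ small.

After $R$ steps, $\xi_R$ is thus outside the bulk with probability at least $3/4$. Lemma 2 gives $t_+=\Omega(n^3)$. ∎
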